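# The Number of Steps in a Higher-Order Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Isabelle's meta-logic is natural deduction for intuitionistic higher-order logic. We determine how many inferences its theorems require. The basic types are fixed and finite in number, λ-convertible terms are identified, and inferences are counted regardless of the size of their formulae.

With only the rules for implication and universal quantification, every theorem of $n$ symbols has a proof of $O(n)$ inferences. This bound is optimal, and the shape of the proof can be computed from the statement in polynomial time. With the equality rules, which include extensionality, the bound is linear in the number of distinct logical constants in the statement. Then, for any object-logic given by finitely many axioms, one constant bounds the number of steps needed for all provable object-formulae.

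For intuitionistic first-order logic as object-logic there are three outcomes. The predicative meta-logic without equality admits no computable bound. In the impredicative one without equality the least number of steps is $\Theta(\kappa/\log\kappa)$, where $\kappa$ is the least Kolmogorov complexity of the skeleton of an object-proof. With equality, one derived rule followed by reflexivity proves every theorem.

**Key words:** higher-order logic, higher-order unification, Isabelle, Kolmogorov complexity, lengths of proofs, logical frameworks, speed-up

# 1 History and overview

In 1936 Gödel proposed to measure a proof by its number of steps, and announced that passing to a higher order shortens proofs beyond any computable bound [7]. Versions of his claim were proved by Parikh [14], Krajíček [10] and Buss [3]. They concern calculi given by axiom schemes. Already in first-order logic, the number of steps that a theorem needs has no computable bound in terms of its size.

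Theorem provers brought a different kind of calculus into use. Paulson [15] founded Isabelle on a higher-order meta-logic $\mathcal M$, where a scheme is a single formula and its instances arise by λ-conversion. An Isabelle user chooses the steps of a proof, while higher-order unification [9] supplies the terms. The number of steps is then a natural measure of the user's share of the work.

Paulson showed that *normal* meta-proofs correspond to first-order object-proofs, inference for inference, leaving the equality rules aside. He also observed that a predicative fragment of $\mathcal M$ would suffice to represent object-logics. But the meta-logic exists so that rules can be derived and reused, and such proofs are not normal. How many steps can it save? Does it matter which fragment is chosen?

It can save almost all of them. The following table gives the number of meta-level steps needed for a theorem $A$ of intuitionistic first-order logic.

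| *meta-logic* | *number of steps* |
|---|---|
| predicative, without equality | no computable bound in the size of $A$ |
| impredicative, without equality | at most linear in the size of $A$ |
| impredicative, with equality | at most a constant |

The upper bounds come from theorems about higher-order logic itself, with no axioms of infinity or choice. In particular, the linear bound holds for all theorems of the usual four rules, however high the types that their proofs require. It therefore cannot come from a reflection principle proved within the logic.

Two restrictions apply throughout. We count inferences, not symbols: the short proofs contain enormous terms, and are no easier to find than long ones. And we identify convertible terms, as Paulson does in his faithfulness proofs and in Isabelle's resolution rule. Nothing is claimed for a calculus that charges for each β-reduction.

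The paper proceeds as follows.

Section 2 defines the meta-logics and the measures.

Section 3 shows that a proof of fixed length can reason about a finite table of any size. Yablo's paradox takes the place of induction.

Section 4 converts an arbitrary proof into a chain of implications drawn from a fixed number of laws.

Section 5 lets a machine generate the chain, and obtains the linear bound (Theorem 1).

Section 6 treats first-order logic, giving the exact order of the number of steps (Theorem 2) and the contrast with the predicative fragment (Theorem 3).

Section 7 adds equality. Curry's paradox gives the constant bound (Theorem 4) and a universal rule (Theorem 5).

Section 8 discusses earlier work and the sources of the ideas.

# 2 The meta-logics $\mathcal M_0$ and $\mathcal M$

## 2.1 Syntax

Fix $m$ basic types, one of them *prop*. Constants hidden by the $O$-notation may depend on $m$. Every type has the form $\tau_1\to\cdots\to\tau_k\to\beta$ with $\beta$ basic; call $\beta$ its *target*.

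Terms are simply typed λ-terms, and a *formula* is a term of type *prop*. The logical constants are $\Rightarrow$ and, for each type $\sigma$, the quantifier $\bigwedge_\sigma$ and the equality $\equiv_\sigma$. There may be other constants. Write $\bigwedge x.\phi$ for $\bigwedge_\sigma(\lambda x.\phi)$. Implication associates to the right, and if $\Gamma$ is the list $\gamma_1,\ldots,\gamma_k$ then $\Gamma\Rightarrow\phi$ means $\gamma_1\Rightarrow\cdots\Rightarrow\gamma_k\Rightarrow\phi$.

Terms that are $\alpha\beta\eta$-convertible are identified. For terms, the sign $=$ always means this identity, which is decidable.

## 2.2 Inference rules

A proof in $\mathcal M_0$ is a tree built from assumptions by four rules:

$$\frac{\begin{matrix}[\phi]\\ \psi\end{matrix}}{\phi\Rightarrow\psi}\qquad
\frac{\phi\Rightarrow\psi\quad\phi}{\psi}\qquad
\frac{\phi}{\bigwedge x.\phi}\qquad
\frac{\bigwedge x.\phi}{\phi[a/x]}$$

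In the third rule the *eigenvariable* $x$ must not be free in the open assumptions. A proof may contain free variables that are absent from its conclusion.

The logic $\mathcal M$ adds reflexivity, symmetry and transitivity of $\equiv$, together with

$$\frac{f\equiv g\quad a\equiv b}{f(a)\equiv g(b)}\qquad
\frac{f(x)\equiv g(x)}{f\equiv g}\qquad
\frac{\begin{matrix}[\phi]&[\psi]\\ \psi&\phi\end{matrix}}{\phi\equiv\psi}\qquad
\frac{\phi\equiv\psi\quad\phi}{\psi}$$

These are combination, extensionality, and the introduction and elimination of equivalence. Extensionality requires that $x$ is not free in $f$, $g$ or the open assumptions. Under our convention, Paulson's conversion axioms are cases of reflexivity and his abstraction rule is a case of extensionality.

An *object-logic* is given by closed formulae called axioms, which we treat as open assumptions. The meta-formula $[\![A]\!]$ asserts the object-formula $A$. It contains no logical constant of $\mathcal M$.

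## 2.3 Measures

The *length* of a proof is its number of nodes. Its *skeleton* is the tree with the formulae erased. The skeleton retains the name of each rule and, for each assumption, the inference that discharges it or the name of the axiom. The *typed skeleton* also records the type $\sigma$ at each quantifier inference.

Suppose a formula $\phi$ is written out, with the type of each variable and constant stated once. Its *size* $|\phi|$ is the number of symbols, counting a variable or constant as one symbol. Let $t(\phi)$ be the number of distinct constants $\bigwedge_\sigma$ and $\equiv_\sigma$ that occur. Clearly $t(\phi)\le|\phi|$.

We may substitute terms for the free variables of a proof, renaming eigenvariables as necessary. We may do the same for a constant to which no rule is applied. The skeleton is unchanged.

## 2.4 Conventions

No object-level connectives will be displayed, so we use the familiar symbols for meta-level abbreviations:

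$$\begin{aligned}
\top&=\textstyle\bigwedge p.\,p\Rightarrow p\\
\phi\mathbin\&\psi&=\textstyle\bigwedge p.\,(\phi\Rightarrow\psi\Rightarrow p)\Rightarrow p\\
\phi\vee\psi&=\textstyle\bigwedge p.\,(\phi\Rightarrow p)\Rightarrow(\psi\Rightarrow p)\Rightarrow p\\
\exists x.\phi&=\textstyle\bigwedge p.\,(\bigwedge x.\,\phi\Rightarrow p)\Rightarrow p\\
(a\doteq b)&=\textstyle\bigwedge P.\,P(a)\Rightarrow P(b)
\end{aligned}$$

Also $\phi\Leftrightarrow\psi$ is the conjunction of two implications. The intuitionistic rules for these connectives each take a bounded number of steps in $\mathcal M_0$. So do reflexivity, symmetry and substitution for Leibniz equality $\doteq$.

A displayed formula has a *fixed proof* if one skeleton serves for it, whatever terms, types and numbers its letters stand for. Proofs are in $\mathcal M_0$ unless $\mathcal M$ is mentioned. A lemma that is used repeatedly need be proved only once: assume it, discharge it at the end, and apply $\Rightarrow$-elimination.

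A *block* is a list of $m$ types, one for each basic type. We treat a block as if it were a type. A variable of block type is a list of $m$ variables, and a quantifier over it is $m$ quantifiers. A function from a block takes $m$ arguments; a function into a block is a list of $m$ functions. The definition of $\doteq$ applies to blocks as it stands. This notation affects lengths by a constant factor only.

# 3 Reasoning about finite tables

## 3.1 Tables

Let $n\ge1$ and $I=\{0,\ldots,n\}$. The *index type* $\iota$ is the block whose component at $\beta$ is $\beta\to\cdots\to\beta\to\beta$, with $n+1$ arguments. For $i\in I$, the *numeral* $\bar\imath:\iota$ has the projection $\lambda x_0\ldots x_n.x_i$ in each component.

Let $a_0,\ldots,a_n$ be terms of type $\sigma=\tau_1\to\cdots\to\tau_k\to\beta$. Their *table*, of type $\iota\to\sigma$, is

$$\langle a_0,\ldots,a_n\rangle=\lambda s.\,\lambda y_1\ldots y_k.\;s_\beta\bigl(a_0(y_1,\ldots,y_k),\ldots,a_n(y_1,\ldots,y_k)\bigr)$$

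Thus $\langle a_0,\ldots,a_n\rangle(\bar\imath)=a_i$. Tables of blocks are formed componentwise, and a table with several indices is a table of tables.

Call a term *numerical* if it takes numerals to numerals. Every function $I^k\to I$ is represented by a numerical table, for which we use the same name. Write $s<u$ for $\mathit{lt}(s,u)\doteq\bar1$, where $\mathit{lt}$ is the characteristic function of the strict order on $I$.

## 3.2 Transfer

For $F:\iota\to\mathit{prop}$, let $F^\circ=\langle F(\bar0),\ldots,F(\bar n)\rangle$. Define

$$\mathrm{Idx}(s)\;=\;\bigwedge F.\;F(s)\Leftrightarrow F^\circ(s)$$

Since $F^\circ(\bar\imath)=F(\bar\imath)$, the formula $\mathrm{Idx}(\bar\imath)$ has a fixed proof. The next lemma carries equations from the numerals to anything satisfying Idx, without a case analysis.

**Lemma 1** *Let $k,r\le3$. Let $s$ stand for new variables $s_1,\ldots,s_k$ of type $\iota$, and let $i$ range over $I^k$. The following have fixed proofs from $\mathrm{Idx}(s_1),\ldots,\mathrm{Idx}(s_k)$.*

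*(a) $a(s)\doteq b(s)$, provided $a(\bar\imath)=b(\bar\imath)$ for all $i$.*

*(b) $\mathrm{Idx}(g(s))$, provided $g$ is numerical.*

*(c) $f_1(s)\doteq\bar c_1\Rightarrow\cdots\Rightarrow f_r(s)\doteq\bar c_r\Rightarrow a(s)\doteq b(s)$, provided $f_1,\ldots,f_r$ are numerical and $a(\bar\imath)=b(\bar\imath)$ for all $i$ such that $f_1(\bar\imath)=\bar c_1,\ldots,f_r(\bar\imath)=\bar c_r$.*

*Proof*: For a predicate $F$ of $k$ indices, let $F^\circ$ be the table of the formulae $F(\bar\imath)$. We first prove $F(s)\Leftrightarrow F^\circ(s)$ by induction on $k$. The case $k=1$ is an instance of $\mathrm{Idx}(s_1)$. Otherwise let $s'$ be $s_2,\ldots,s_k$. The induction hypothesis for the predicate $F(s_1)$ gives

$$F(s_1,s')\Leftrightarrow(F(s_1))^\circ(s')$$

By $\mathrm{Idx}(s_1)$, specialized to $\lambda u.(F(u))^\circ(s')$, the right side is equivalent to

$$\langle(F(\bar0))^\circ(s'),\ldots,(F(\bar n))^\circ(s')\rangle(s_1)$$

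which is $F^\circ(s)$.

For (a), let $P$ be a new variable. The predicates $\lambda s.P(a(s))$ and $\lambda s.P(b(s))$ have the same table. Hence $P(a(s))\Rightarrow P(b(s))$. Generalize over $P$.

For (b), let $F:\iota\to\mathit{prop}$ be a new variable. Since $g(\bar\imath)$ is a numeral, $F(g(\bar\imath))=F^\circ(g(\bar\imath))$. Part (a) gives $F(g(s))\doteq F^\circ(g(s))$, so the two sides are equivalent. Generalize over $F$.

For (c), let $\mathit{sel}(z,z')$ be the table with $r$ indices whose entry at $(c_1,\ldots,c_r)$ is $z$ and whose other entries are $z'$. For every $i$,

$$\mathit{sel}(a(\bar\imath),b(\bar\imath))(f_1(\bar\imath),\ldots,f_r(\bar\imath))=b(\bar\imath)$$

Part (a) gives the corresponding Leibniz equation at $s$. Use the hypotheses to replace $f_1(s),\ldots,f_r(s)$ by $\bar c_1,\ldots,\bar c_r$. The left side becomes $a(s)$. □

## 3.3 Yablo's paradox

We also need to know that indices cannot increase for ever. Yablo [18] considered a sequence of sentences, each asserting that all later ones are false. If every sentence has a successor, this is contradictory. Over a finite set the sentences can actually be written down, starting from the last.

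**Lemma 2** *For any terms $S:\iota\to\mathit{prop}$ and $\theta:\mathit{prop}$, the formula $\bigwedge s.\,S(s)\Rightarrow\theta$ has a fixed proof from the assumptions*

$$\bigwedge s.\,S(s)\Rightarrow\mathrm{Idx}(s)\qquad\text{and}\qquad\bigwedge s.\,S(s)\Rightarrow\bigl(\theta\vee\exists u.\,s<u\mathbin\&S(u)\bigr)$$

*Proof*: For $i=n,n-1,\ldots,0$ define

$$\begin{aligned}
T_i&=\langle\top,\ldots,\top,D_{i+1},\ldots,D_n\rangle\\
D_i&=\textstyle\bigwedge u.\,S(u)\Rightarrow\bar\imath<u\Rightarrow T_i(u)\Rightarrow\theta
\end{aligned}$$

Put $T=\langle T_0,\ldots,T_n\rangle$ and $D=\langle D_0,\ldots,D_n\rangle$. For $s$, $u$, $v$ satisfying Idx, Lemma 1 gives fixed proofs of

$$\begin{gathered}
D(s)\doteq\bigl(\textstyle\bigwedge u.\,S(u)\Rightarrow s<u\Rightarrow T(s,u)\Rightarrow\theta\bigr)\\
s<u\Rightarrow T(s,u)\doteq D(u)\\
s<u\Rightarrow u<v\Rightarrow s<v
\end{gathered}$$

Since $S$ implies Idx, the first two show that whenever $S(s)$ holds,

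$$D(s)\;\Leftrightarrow\;\bigwedge u.\,S(u)\Rightarrow s<u\Rightarrow D(u)\Rightarrow\theta\tag{1}$$

Assume $S(s)$ and $D(s)$; we prove $\theta$. By the second assumption, either $\theta$ holds or there is some $u$ with $s<u$ and $S(u)$. In the latter case (1) gives $D(u)\Rightarrow\theta$. Moreover, if $S(v)$ and $u<v$ then $s<v$, so (1) gives $D(v)\Rightarrow\theta$. Therefore $D(u)$ holds, by (1) at $u$, and $\theta$ follows. We have proved

$$\bigwedge s.\,S(s)\Rightarrow D(s)\Rightarrow\theta\tag{2}$$

Now assume only $S(s)$. Formula (2) implies the right side of (1), hence $D(s)$. A second use of (2) gives $\theta$. □

# 4 Proofs as chains

The entries of a table must have a common type. A proof may use quantifiers of many types and any number of eigenvariables. This section removes both obstacles.

## 4.1 Reducing the quantifiers

**Lemma 3** *Let $\mathcal T$ be a finite set of types. There are types $U_\beta$, one for each basic type, such that every $\sigma\in\mathcal T$ with target $\beta$ has terms $\mathit{in}_\sigma:\sigma\to U_\beta$ and $\mathit{out}_\sigma:U_\beta\to\sigma$ satisfying $\mathit{out}_\sigma(\mathit{in}_\sigma(x))=x$.*

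*Proof*: Concatenate the lists of argument types of the members of $\mathcal T$, obtaining $\tau_1,\ldots,\tau_k$. Put $U_\beta=\tau_1\to\cdots\to\tau_k\to\beta$. The function $\mathit{in}_\sigma(x)$ passes to $x$ the arguments in the segment belonging to $\sigma$, and ignores the rest. The function $\mathit{out}_\sigma(u)$ passes its arguments to $u$ in that segment, and fills the other places with new free variables. □

These new variables will never be generalized.

**Lemma 4** *Let $\pi$ be an $\mathcal M_0$-proof of $\phi$ without open assumptions, and suppose $\phi$ contains $k$ distinct quantifier constants. There is a list $\Gamma$ of $2k$ formulae, each with a fixed proof, and a proof $\pi'$ of $\Gamma\Rightarrow\phi$ whose quantifier inferences use only $m$ types $U_\beta$.*

*The skeleton of $\pi'$, with $\beta$ marked at each quantifier inference, is computable from the typed skeleton of $\pi$ and the list of quantifier constants in $\phi$.*

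*Proof*: Let $\mathcal T$ contain $\sigma$ and $\sigma\to\mathit{prop}$ whenever $\bigwedge_\sigma$ occurs in $\pi$. Apply Lemma 3, and for $\sigma\in\mathcal T$ define

$$\Pi_\sigma=\lambda P.\bigwedge u.\,P(\mathit{out}_\sigma(u))$$

This obeys both quantifier rules, each at the cost of one inference at the type $U_\beta$, where $\beta$ is the target of $\sigma$. To specialize to $a$, specialize $u$ to $\mathit{in}_\sigma(a)$. To generalize over $x$, substitute $\mathit{out}_\sigma(u)$ for $x$ in the proof of the premise, with $u$ new, and generalize over $u$.

Throughout $\pi$, simultaneously replace each $\bigwedge_\sigma$ that does not occur in $\phi$ by $\Pi_\sigma$, simulating its inferences as just described. The conclusion is still $\phi$.

For each $\bigwedge_\sigma$ that does occur in $\phi$, put into $\Gamma$ the formulae

$$\Pi_{\sigma\to\mathit{prop}}\bigl(\lambda P.\,\textstyle\bigwedge_\sigma(P)\Rightarrow\Pi_\sigma(P)\bigr)\qquad
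\Pi_{\sigma\to\mathit{prop}}\bigl(\lambda P.\,\Pi_\sigma(P)\Rightarrow\textstyle\bigwedge_\sigma(P)\bigr)$$

They have fixed proofs, since $\bigwedge_\sigma$ and $\Pi_\sigma$ obey the same rules. Replace each inference for $\bigwedge_\sigma$ by the inference for $\Pi_\sigma$ and one use of these formulae as assumptions. Finally discharge $\Gamma$. Each change to the skeleton is determined by the rule and its type. □

## 4.2 Lifting over an environment

**Definition 1** A *law* is a theorem of the form $\bigwedge z.\,A(z)\Rightarrow B(z)$, where $z$ is a list of variables. Suppose we have laws numbered $1,\ldots,q$. A *chain* for $\theta$ is a sequence of formulae that begins with $\top$ and ends with $\theta$, where each step passes from $A_j(c)$ to $B_j(c)$ for some $j$ and some terms $c$. The sequence of the numbers $j$ is the *word* of the chain.

From now on $q=3m+6$. Law 1 is always the *idle* law $\bigwedge p.\,p\Rightarrow p$.

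**Lemma 5** *In the situation of Lemma 4, there are $q$ laws and a chain for $\Gamma\Rightarrow\phi$ that does not use the idle law. Law $j$ has a proof whose skeleton depends only on $j$, as does its number of variables. The word of the chain is computable from the typed skeleton of $\pi$ and the list of quantifier constants in $\phi$.*

*Proof*: Rename the eigenvariables of $\pi'$ so that they are distinct and each occurs free only above its own inference. Call them $x_0,x_1,\ldots$, and choose an index type $\iota$ with a numeral for each. An *environment* $\rho$ is a block of variables $\rho_\beta:\iota\to U_\beta$. For a term $a$, obtain $\hat a$ by replacing each $x_i:U_\beta$ with $\rho_\beta(\bar\imath)$ and then abstracting over $\rho$.

For predicates $G$ and $P$ of environments, write $G\rhd P$ for $\bigwedge\rho.\,G(\rho)\Rightarrow P(\rho)$. Connectives act on such predicates pointwise. Each of the following inferences has a fixed proof. The last three have one version for each type $U_\beta$ of the variable $u$.

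$$\frac{}{G\mathbin\&P\rhd P}\qquad
\frac{G\rhd P}{G\mathbin\&Q\rhd P}\qquad
\frac{G\mathbin\&P\rhd Q}{G\rhd(P\Rightarrow Q)}\qquad
\frac{G\rhd(P\Rightarrow Q)\quad G\rhd P}{G\rhd Q}$$

$$\frac{G\rhd\lambda\rho.\bigwedge u.T(\rho,u)}{G\rhd\lambda\rho.T(\rho,a(\rho))}\qquad
\frac{G\rhd P}{\bigwedge\rho\,u.\,G(h(\rho,u))\Rightarrow P(h(\rho,u))}\qquad
\frac{\bigwedge\rho\,u.\,G(\rho)\Rightarrow T(\rho,u)}{G\rhd\lambda\rho.\bigwedge u.T(\rho,u)}$$

Consider a node of $\pi'$ with formula $\psi$. Let $\theta_1,\ldots,\theta_l$ be the antecedents of the $\Rightarrow$-introductions below it, from the root upwards. Put $\omega=(\cdots(\top\mathbin\&\theta_1)\cdots)\mathbin\&\theta_l$. We derive $\hat\omega\rhd\hat\psi$ by the seven inferences, using induction on the subproof.

An assumption $\theta_i$ needs the first inference and $l-i$ uses of the second. The implication rules need the third and fourth. Specialization needs the fifth.

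For generalization over $x_i:U_\beta$, with premise $\psi$, let $h(\rho,u)$ be $\rho$ with the component $\rho_\beta$ replaced by a table. Its entry at $i$ is $u$, and its entry at any other $j$ is $\rho_\beta(\bar\jmath)$. Since $x_i$ is not free in $\omega$, we have $\hat\omega(h(\rho,u))=\hat\omega(\rho)$. Also $\lambda\rho.\bigwedge u.\hat\psi(h(\rho,u))$ is the lifted form of $\bigwedge x_i.\psi$. So the sixth and seventh inferences give the result.

At the root we obtain $(\lambda\rho.\top)\rhd(\lambda\rho.\,\Gamma\Rightarrow\phi)$, since no eigenvariable is free there.

It remains to flatten this derivation, using a conjunction as a stack. An inference with conclusion $Y$ and zero, one or two premises gives the law that is the universal closure of, respectively,

$$z\Rightarrow z\mathbin\&Y\qquad\quad z\mathbin\&X_1\Rightarrow z\mathbin\&Y\qquad\quad(z\mathbin\&X_1)\mathbin\&X_2\Rightarrow z\mathbin\&Y$$

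By induction, a derivation of $Y$ yields steps leading from any formula $z$ to $z\mathbin\&Y$: treat the premises in order, then the last inference. Start from $\top$ and finish with the law

$$\bigwedge z\,p.\;z\mathbin\&\bigl((\lambda\rho.\top)\rhd(\lambda\rho.p)\bigr)\Rightarrow p$$

With the idle law, this makes $3m+6$ laws. The choice of laws depends only on the marked skeleton of $\pi'$. □

# 5 Proofs of linear length

The formulae of a chain can be stored in a table at no cost in inferences. But at each step the proof must still know which law to apply. A machine will tell it.

## 5.1 Running a machine

Regard a natural number as a stack of bits, with $\mathit{top}(x)=x\bmod2$ and $\mathit{pop}(x)=\lfloor x/2\rfloor$. Pushing the bit $b$ gives $2x+b$.

A *machine* has two stacks and finitely many numbered states, including the initial state 0 and a halting state. In a non-halting state, that state and the two top bits determine the next state and an action on each stack: leave it, pop it, or push a given bit. On input $e$ the stacks start as $e$ and $0$. Every non-halting state is labelled with a number from $1$ to $q$. The *output* of a halting run is the sequence of labels visited, with the 1s deleted.

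Two stacks can simulate a Turing machine, so we may fix a machine $\mathcal U$ that is universal in the following sense. Let $f$ be any partial computable function from bit strings to words over $\{2,\ldots,q\}$. From a string $v$ we can compute, in polynomial time, an input of at most $2|v|+c_f$ bits on which $\mathcal U$ outputs $f(v)$ whenever this is defined. The input is a self-delimiting code for a program for $f$ and for $v$.

**Lemma 6** *Take laws as in Lemma 5 and a chain for $\theta$. Suppose $\mathcal U$ outputs the word of the chain on an input $e<2^d$, where $d\ge2$. Then $\theta$ has an $\mathcal M_0$-proof of length $O(d/\log d)$. Its skeleton depends only on $d$ and $e$, and is computable in time polynomial in $d$.*

*Proof*: Let the run halt at time $N$. Choose $n$ to be at least $N$, $2^d$, every state number and every stack value in the run. We use the index type for this $n$; it is unrelated to the one used for environments.

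**The tables.** Insert idle steps into the chain to obtain $\psi_0=\top,\ldots,\psi_N=\theta$, where the step from $\psi_i$ uses the law labelling the state at time $i$. For times after $N$, repeat the last formula and the last configuration.

Let $\Psi$, $\mathit{St}$, $X$, $Y$ be the tables of the formulae, the states and the two stacks. Let $Z_j$ be a list of tables, one for each variable of law $j$. They hold the terms used for those variables at the times when law $j$ is applied, and arbitrary terms at other times. Put $\mathit{next}(i)=\min(i+1,n)$.

**Known stacks.** To follow the machine we need a case analysis on each bit that it reads. Define

$$\begin{aligned}
\mathrm{Bit}(x)&=(\mathit{top}(x)\doteq\bar0)\vee(\mathit{top}(x)\doteq\bar1)\\
\mathrm{Kn}(x)&=\exists K.\;K(x)\mathbin\&\textstyle\bigwedge y.\,K(y)\Rightarrow\mathrm{Bit}(y)\mathbin\&K(\mathit{pop}(y))
\end{aligned}$$

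Taking $K=\lambda y.\,y\doteq\bar0$ gives a fixed proof of $\mathrm{Kn}(\bar0)$. There is also a fixed proof of

$$\mathrm{Kn}(x)\;\Leftrightarrow\;\mathrm{Bit}(x)\mathbin\&\mathrm{Kn}(\mathit{pop}(x))\tag{3}$$

From left to right, use the same $K$ for $\mathit{pop}(x)$. From right to left, take $K=\lambda y.\,\mathrm{Bit}(y)\mathbin\&\mathrm{Kn}(\mathit{pop}(y))$ and use the first direction.

**The invariant.** Let $S(s)$ be

$$\mathrm{Idx}(s)\mathbin\&\Bigl(\bigvee_p\mathit{St}(s)\doteq\bar p\Bigr)\mathbin\&\mathrm{Kn}(X(s))\mathbin\&\mathrm{Kn}(Y(s))\mathbin\&\Psi(s)$$

where the finite disjunction ranges over the states of $\mathcal U$. The first assumption of Lemma 2 is immediate.

For the second, assume $S(s)$. The disjunction and (3) leave a fixed number of cases, each with hypotheses

$$\mathit{St}(s)\doteq\bar p\qquad\mathit{top}(X(s))\doteq\bar b_1\qquad\mathit{top}(Y(s))\doteq\bar b_2\tag{4}$$

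If $p$ is the halting state, Lemma 1(c) gives $\Psi(s)\doteq\theta$, and hence $\theta$.

Otherwise let $j$ be the label of $p$, let $p'$ be the next state, and put $u=\mathit{next}(s)$. Each of the following equations holds by conversion at every numeral satisfying (4). Lemma 1(c) therefore proves it from (4).

- $s<u$ and $\mathit{St}(u)\doteq\overline{p'}$.
- $\Psi(s)\doteq A_j(Z_j(s))$ and $\Psi(u)\doteq B_j(Z_j(s))$.
- $X(u)\doteq X(s)$, if the first stack is left alone.
- $X(u)\doteq\mathit{pop}(X(s))$, if it is popped.
- $\mathit{top}(X(u))\doteq\bar b$ and $\mathit{pop}(X(u))\doteq X(s)$, if $b$ is pushed.
- The corresponding equations for $Y$.

Law $j$ now gives $\Psi(u)$. Formula (3) gives $\mathrm{Kn}(X(u))$ and $\mathrm{Kn}(Y(u))$. Lemma 1(b) gives $\mathrm{Idx}(u)$. Thus $s<u$ and $S(u)$.

Lemma 2 yields a fixed proof of $S(\bar0)\Rightarrow\theta$. Every conjunct of $S(\bar0)$ has a fixed proof, except for $\mathrm{Kn}(\bar e)$.

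**Reading the input.** We could prove $\mathrm{Kn}(\bar e)$ by $d$ uses of (3). To gain a logarithm, read $k=\lceil\frac12\log_2d\rceil$ bits at a time. Put $\mathit{low}_l(x)=x\bmod2^l$ and $\mathit{pop}_l(x)=\lfloor x/2^l\rfloor$. For $l\le k$ and $v<2^l$, let $H_{l,v}$ be

$$\bigwedge x.\,\mathrm{Idx}(x)\Rightarrow\mathit{low}_l(x)\doteq\bar v\Rightarrow\mathrm{Kn}(\mathit{pop}_l(x))\Rightarrow\mathrm{Kn}(x)$$

Lemma 1(a) proves $H_{0,0}$. From $\mathrm{Idx}(x)$ and $\mathit{low}_{l+1}(x)\doteq\bar v$, Lemma 1 gives $\mathrm{Idx}(\mathit{pop}(x))$ and

$$\mathit{top}(x)\doteq\overline{v\bmod2}\qquad
\mathit{low}_l(\mathit{pop}(x))\doteq\overline{\lfloor v/2\rfloor}\qquad
\mathit{pop}_l(\mathit{pop}(x))\doteq\mathit{pop}_{l+1}(x)$$

So $H_{l+1,v}$ follows from $H_{l,\lfloor v/2\rfloor}$ and (3), by one of two fixed proofs according to the parity of $v$. There are fewer than $2^{k+1}\le4\sqrt d$ of these lemmas, and we prove each once.

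For any $i\in I$, the lemma $H_{k,\,i\bmod2^k}$ leads from $\mathrm{Kn}(\overline{\lfloor i/2^k\rfloor})$ to $\mathrm{Kn}(\bar\imath)$ in a fixed number of steps. Hence $\lceil d/k\rceil$ applications lead from $\mathrm{Kn}(\bar0)$ to $\mathrm{Kn}(\bar e)$.

The total length is $O(\sqrt d+d/k)=O(d/\log d)$. Only this last part of the skeleton varies, and it is read off from the bits of $e$. □

## 5.2 The linear bound

**Theorem 1** *There is a constant $c$, depending only on the number of basic types, such that every theorem $\phi$ of $\mathcal M_0$ has an $\mathcal M_0$-proof of length at most $c|\phi|$. Indeed, from any formula $\phi$ one can compute in polynomial time a skeleton with at most $c|\phi|$ nodes, such that $\phi$ is a theorem if and only if it has a proof with that skeleton. The bound is optimal up to a constant factor.*

*Proof*: Up to the names of its variables and non-logical constants, $\phi$ can be coded in $O(|\phi|\log|\phi|)$ bits. Let $f$ decode the formula, search for an $\mathcal M_0$-proof, and return the word given by Lemma 5. This function is partial computable, and it is defined whenever $\phi$ is a theorem.

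Apply Lemma 6 with $d=O(|\phi|\log|\phi|)$. It proves $\Gamma\Rightarrow\phi$ in $O(|\phi|)$ steps. The list $\Gamma$ has at most $2|\phi|$ members, each with a fixed proof, so $\phi$ follows in $O(|\phi|)$ more. The skeleton depends only on the code of $\phi$ and its number of quantifier constants. It can be written down without running $f$.

For optimality, let $g$ be a permutation of $1,\ldots,k$, and consider

$$(p_1\Rightarrow\cdots\Rightarrow p_k\Rightarrow p_0)\Rightarrow p_{g(1)}\Rightarrow\cdots\Rightarrow p_{g(k)}\Rightarrow p_0$$

This theorem has size $O(k)$. Apply any proof of it to $k+1$ named assumptions, obtaining a proof of $p_0$. Proofs in $\mathcal M_0$ are strongly normalizing [6]. The normal form must apply the first assumption to the others, in an order that reveals $g$.

Now normalization can be performed on skeletons. A reduction for $\Rightarrow$ grafts a subproof onto the discharged assumptions. A reduction for $\bigwedge$ deletes two nodes and makes a substitution, which the skeleton does not see. Hence the $k!$ permutations require different skeletons. There are only $2^{O(L\log L)}$ skeletons of length at most $L$, so some permutation requires $L=\Omega(k)$. □

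**Remark.** Finitely many axioms can be moved to the left of an implication. The linear bound therefore holds for $\mathcal M_0$ with any finite list of axioms, with a constant depending on the list. This includes classical higher-order logic without extensionality, with or without an axiom of infinity.

# 6 First-order logic as an object-logic

Let IFOL be natural deduction for intuitionistic first-order logic. Paulson represents it by a finite list $\Delta$ of axioms, one for each rule [15, Figures 2 and 7]. They quantify only over the types *term*, *form* and $\mathit{term}\to\mathit{form}$. His proofs of completeness and soundness [15, Theorems 2–5] provide two translations.

- An IFOL proof of $A$ becomes an $\mathcal M_0$-proof of $[\![A]\!]$ from $\Delta$. Each inference is replaced by a piece of meta-proof whose typed skeleton is determined by the rule.
- A normal $\mathcal M_0$-proof of $[\![A]\!]$ from $\Delta$, once expanded so that every axiom is fully applied, becomes an IFOL proof of $A$. Each occurrence of an axiom gives one inference.

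In the second translation, any symbols foreign to first-order logic are first replaced by constant functions. The expansion depends only on the shapes of the axioms. Thus both translations can be computed on skeletons.

## 6.1 What the number of steps measures

The Kolmogorov complexity of a finite object is the length in bits of its shortest program for a fixed optimal universal machine. For a theorem $A$ of IFOL, let $\kappa(A)$ be the least Kolmogorov complexity of the skeleton of an IFOL proof of $A$, or 2 if that is larger.

**Theorem 2** *For theorems $A$ of* IFOL, *the least length of an $\mathcal M_0$-proof of $[\![A]\!]$ from $\Delta$ is $\Theta(\kappa(A)/\log\kappa(A))$.*

*Proof*: From a program for an object-level skeleton we can compute the typed skeleton of a proof of $\Delta\Rightarrow[\![A]\!]$. The quantifier constants of this formula do not depend on $A$. So we can compute the word of Lemma 5, and Lemma 6 applies with $d=O(\kappa(A))$. Removing $\Gamma$ and $\Delta$ from the conclusion takes a bounded number of steps.

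Conversely, a meta-proof of length $L\ge2$ has a skeleton that can be coded in $O(L\log L)$ bits. Normalize this skeleton and apply the second translation. The result is the skeleton of an IFOL proof of $A$. Hence $\kappa(A)=O(L\log L)$, which gives the lower bound. □

## 6.2 The predicative fragment

Call an $\mathcal M_0$-proof *predicative* if it applies the quantifier rules only at types not involving *prop*. The first translation above produces predicative proofs. The constructions of Section 3 are impredicative, and this cannot be avoided.

**Theorem 3** *There is no computable function $f$ such that, for every theorem $A$ of* IFOL, *the formula $[\![A]\!]$ has a predicative $\mathcal M_0$-proof from $\Delta$ of length at most $f(|A|)$.*

*Proof*: Assign to each formula in long normal form a simple type, its *shape*. Read $\Rightarrow$ as the function arrow, ignore quantifiers, and send all other formulae to one atom. A variable whose type does not involve *prop* is never the head of a formula, so substituting for it preserves shapes.

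Deleting the quantifier inferences from the skeleton of a predicative proof therefore leaves a simply typable λ-term, with the axioms as constants. Normalizing the proof reduces this term. The typable terms of size at most $L$ can be listed, and each has finitely many reducts, which can also be listed. So the number of occurrences of axioms in the normal proof is computably bounded in $L$. So is the length of the resulting IFOL proof, and so is the number of lines in its translation into the classical sequent calculus LK.

Krajíček and Pudlák [11] give a computable function $F$ such that a sequent of size $k$ with an LK proof of $l$ lines has an LK proof of at most $F(k,l)$ symbols. If $f$ existed, every IFOL theorem would thus have an LK proof of computably bounded size.

We could then decide whether a sentence $B$ is classically valid, by a bounded search for an LK proof of its negative translation $A$. If $B$ is valid then $A$ is an IFOL theorem and the search succeeds. If the search succeeds then $B$ is valid. This contradicts the undecidability of first-order logic. □

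# 7 The equality rules

In $\mathcal M$ the machine is unnecessary. A single substitution of equals can make many replacements at once, and Curry's paradox [4] lets it do the work of many successive replacements.

## 7.1 Curry's paradox

**Lemma 7** *Let $\Sigma$ be a finite set of types and $\Xi$ a finite list of closed formulae. There are lists $\mathbf a=a_1,\ldots,a_k$ and $\mathbf b=b_1,\ldots,b_k$ of closed terms, with $k=O(1+|\Sigma|+|\Xi|)$, that have the following properties.*

*(a) If $\psi$ has an $\mathcal M_0$-proof from $\Xi$ whose quantifier inferences use only types in $\Sigma$, then some term $W$ satisfies*

$$W(\mathbf b)=\bigl(W(\mathbf a)\Rightarrow\psi\bigr)\tag{5}$$

*(b) The following formula has an $\mathcal M$-proof from $\Xi$ of length $O(k)$:*

$$\bigwedge W\,p.\;\bigl(W(\mathbf b)\equiv(W(\mathbf a)\Rightarrow p)\bigr)\Rightarrow p\tag{6}$$

*Here $|\Sigma|$ and $|\Xi|$ are numbers of members.*

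*Proof*: Call the following formulae *basic*: the members of $\Xi$, the two formulae

$$p\Rightarrow p'\Rightarrow p\qquad\quad(p\Rightarrow p'\Rightarrow p'')\Rightarrow(p\Rightarrow p')\Rightarrow p\Rightarrow p''$$

and, for each type in $\Sigma$ as the type of $x$,

$$(\textstyle\bigwedge x.P(x))\Rightarrow P(y)\qquad\quad(\bigwedge x.\,p\Rightarrow P(x))\Rightarrow p\Rightarrow\bigwedge x.P(x)$$

Let the equations $a_i\equiv b_i$ be the following, together with their converses:

- $(\lambda p.\,\top\Rightarrow p)\equiv(\lambda p.\,p)$;
- $(\bigwedge x.\top)\equiv\top$, for each type in $\Sigma$;
- $(\lambda z.\,\xi)\equiv(\lambda z.\top)$, for each basic formula $\xi$, where $z$ lists its free variables.

Each has an $\mathcal M$-proof from $\Xi$ of bounded length, by equivalence introduction and at most three uses of extensionality.

For (b), put $\theta=W(\mathbf a)$. Reflexivity and $k$ uses of combination give $\theta\equiv W(\mathbf b)$. With the antecedent of (6), this gives $\theta\equiv(\theta\Rightarrow p)$. Assuming $\theta$, we obtain $\theta\Rightarrow p$ and then $p$. Thus $\theta\Rightarrow p$ holds without that assumption. Hence $\theta$ holds, and hence $p$.

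For (a), write $\psi\leadsto\psi'$ if some term $C$ satisfies $C(\mathbf a)=\psi$ and $C(\mathbf b)=\psi'$. This relation is symmetric, since the equations include their converses. If $\psi\leadsto\psi'$ then

$$(\psi\Rightarrow\theta)\leadsto(\psi'\Rightarrow\theta)\qquad\text{and}\qquad(\textstyle\bigwedge x.\psi)\leadsto(\bigwedge x.\psi')$$

the latter because $\mathbf a$ and $\mathbf b$ are closed. Let $\sim$ be the reflexive and transitive closure of $\leadsto$.

By the usual deduction theorem, $\psi$ can be derived from substitution instances of basic formulae by modus ponens and generalization at types in $\Sigma$. We show that every formula $\theta$ in this derivation satisfies $\theta\sim\top$.

- An instance of a basic formula satisfies $\theta\leadsto\top$, by the third kind of equation.
- If $\theta\sim\top$ and $(\theta\Rightarrow\theta')\sim\top$, then $\theta'\leadsto(\top\Rightarrow\theta')\sim(\theta\Rightarrow\theta')\sim\top$.
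- If $\theta\sim\top$, then $(\bigwedge x.\theta)\sim(\bigwedge x.\top)\leadsto\top$.

Thus $\top\sim\psi$. Now construct $W$ by induction on the number of $\leadsto$-steps. For $\psi=\top$, use a term witnessing $\top\leadsto(\top\Rightarrow\top)$.

Suppose $W$ satisfies (5) and $C$ witnesses $\psi\leadsto\psi'$. Put $W'=\lambda\mathbf z.\,W(\mathbf z)\Rightarrow C(\mathbf z)$. Then

$$W'(\mathbf a)=(W(\mathbf a)\Rightarrow\psi)=W(\mathbf b)$$

and therefore

$$W'(\mathbf b)=(W(\mathbf b)\Rightarrow\psi')=(W'(\mathbf a)\Rightarrow\psi')$$

which is (5) for $\psi'$. □

## 7.2 The constant bound

Lemma 7 starts from a proof in $\mathcal M_0$. We must first confine the equality rules to a few lemmas.

**Lemma 8** *If $\phi$ is a theorem of $\mathcal M$, there is a list $\Theta$ of $O(1+t(\phi))$ formulae such that $\Theta\Rightarrow\phi$ is a theorem of $\mathcal M_0$. Each member of $\Theta$ has a fixed proof in $\mathcal M$ and contains a bounded number of logical constants.*

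*Proof*: In a proof of $\phi$, replace each $\equiv_\sigma$ that does not occur in $\phi$ by Leibniz equality. For each $\equiv_\sigma$ that does occur, put into $\Theta$ the formula

$$\bigwedge x\,y.\;(x\equiv y)\Leftrightarrow(x\doteq y)$$

It now suffices to derive every equality rule for $\doteq$. All but two hold in $\mathcal M_0$. For equivalence introduction, add to $\Theta$

$$\bigwedge p\,p'.\;(p\Rightarrow p')\Rightarrow(p'\Rightarrow p)\Rightarrow p\doteq p'$$

For extensionality, apply Lemma 3 to the types $\sigma$ and $\tau$ such that the proof uses this rule at $\sigma\to\tau$. For each of the $m^2$ types $U_\beta\to U_{\beta'}$ of $F$ and $G$, add

$$\bigwedge F\,G.\;\bigl(\textstyle\bigwedge u.\,F(u)\doteq G(u)\bigr)\Rightarrow F\doteq G$$

Suppose $f,g:\sigma\to\tau$ and $\bigwedge x.\,f(x)\doteq g(x)$. Put $F=\lambda u.\,\mathit{in}_\tau(f(\mathit{out}_\sigma(u)))$, and define $G$ likewise from $g$. Then $F(u)\doteq G(u)$ for all $u$, so $F\doteq G$. Applying $\lambda H\,x.\,\mathit{out}_\tau(H(\mathit{in}_\sigma(x)))$ to both sides gives $f\doteq g$.

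In $\mathcal M$, the formula $x\equiv y$ implies $x\doteq y$ by combination and equivalence elimination. The converse uses the predicate $\lambda z.\,x\equiv z$. Together with the corresponding rules of $\mathcal M$, this gives fixed proofs of all members of $\Theta$. □

Let $t^*(\phi)$ be the least value of $t(\phi')$ over theorems $\phi'$ of $\mathcal M$ from which $\phi$ results by substitution for free variables. For a theorem, $t^*(\phi)\le t(\phi)$.

**Theorem 4** *Every theorem $\phi$ of $\mathcal M$ has an $\mathcal M$-proof of length $O(1+t(\phi))$. More precisely, the least length is $\Theta(1+t^*(\phi))$. The constants depend only on the number of basic types.*

*Proof*: Apply Lemma 8, and then apply Lemma 4 to $\Theta\Rightarrow\phi$. This gives an $\mathcal M_0$-proof of

$$\psi=(\Gamma\Rightarrow\Theta\Rightarrow\phi)$$

whose quantifier inferences use only $m$ types. Both $\Gamma$ and $\Theta$ have $O(1+t(\phi))$ members.

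Apply Lemma 7 with these $m$ types and with $\Xi$ empty, so that $k$ is bounded. Specialize (6) to $\psi$ and to the term $W$ of (5). Its antecedent becomes an instance of reflexivity. Thus $\psi$ has a proof of bounded length. The members of $\Gamma$ and $\Theta$ have fixed proofs, so $\phi$ follows in $O(1+t(\phi))$ steps.

Substitution preserves length, so the same bound holds with $t^*(\phi)$. Conversely, a proof of length $L$ applies rules to at most $3L$ of the constants $\bigwedge_\sigma$ and $\equiv_\sigma$. Replace all the others by new variables. The result proves a formula $\phi'$ with $t(\phi')\le3L$, of which $\phi$ is an instance. □

**Remark.** The dependence on $t(\phi)$ is real. For distinct types $\sigma_1,\ldots,\sigma_k$, consider

$$\textstyle\bigwedge_{\sigma_1}(P_1)\Rightarrow\cdots\Rightarrow\bigwedge_{\sigma_k}(P_k)\Rightarrow\bigl(P_1(x_1)\Rightarrow\cdots\Rightarrow P_k(x_k)\Rightarrow p\bigr)\Rightarrow p$$

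A proof must apply a rule to every $\bigwedge_{\sigma_i}$. Otherwise we could replace that constant by $\lambda P.\top$ and prove a formula that fails in a two-valued model.

**Corollary 1** *For every object-logic given by a finite list $\Xi$ of axioms, there is a constant $c_\Xi$ such that every $[\![A]\!]$ provable from $\Xi$ in $\mathcal M$ has such a proof of length at most $c_\Xi$.*

*Proof*: The number $t(\Xi\Rightarrow[\![A]\!])$ does not depend on $A$. □

An axiom scheme such as induction or replacement is a single axiom of $\mathcal M$. So the corollary covers Peano arithmetic and Zermelo–Fraenkel set theory. When arithmetic is formalized in this way and steps are counted in $\mathcal M$, the analogue of Gödel's speed-up theorem fails. No stronger system can save more than a constant number of steps on its theorems.

## 7.3 One rule for every theorem

For first-order logic even the types can be fixed in advance. Take $\mathbf a$ and $\mathbf b$ from Lemma 7, with $\Xi=\Delta$ and with $\Sigma$ consisting of *term*, *form* and $\mathit{term}\to\mathit{form}$. Then (6) is a derived rule of Paulson's formalization.

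**Theorem 5** *A first-order formula $A$ is a theorem of* IFOL *if and only if the higher-order unification problem*

$$W(\mathbf b)=\bigl(W(\mathbf a)\Rightarrow[\![A]\!]\bigr)$$

*in the single unknown $W$ has a solution. Thus every theorem of* IFOL *can be proved by two resolution steps, the first with (6) and the second with reflexivity.*

*Proof*: If $A$ is a theorem, the first translation of Section 6 and Lemma 7(a) provide $W$.

Conversely, take any interpretation of the first-order language in a complete Heyting algebra $H$, over a non-empty domain. Interpret *term* by the domain, both *form* and *prop* by $H$, and function types by full function spaces. Interpret $[\![-]\!]$ by the identity, $\Rightarrow$ by Heyting implication, and $\bigwedge$ by meets. The constants $\equiv_\sigma$ may have any values.

Every basic formula denotes the top element, so $a_i$ and $b_i$ have the same value. If $W$ is a solution, the value $\theta$ of $W(\mathbf a)$ therefore equals the value of $\theta\Rightarrow[\![A]\!]$. Curry's argument shows that $A$ denotes the top element. A formula valid in all such interpretations is a theorem of IFOL [16, Chapter 13]. □

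# 8 Related work

The closest precedent for Theorem 1 is Urzyczyn's study of the type assignment system $F_\omega$ [17], which corresponds to $\mathcal M_0$ with *prop* as the only basic type. He showed that every partial recursive function is non-uniformly representable there, and deduced that type reconstruction is undecidable. The idea that a typing can record a finite computation of any length is his. Theorem 1 concerns an arbitrary prescribed theorem, counts the quantifier inferences as well, and gives the optimal bound.

Buss [3] proved that, for schematic formalizations, some family of theorems of each order of arithmetic needs unboundedly many steps there, but boundedly many at the next order. Parikh [14] and Krajíček [10] bound the logical depth needed in a schematic proof by its number of steps. In $\mathcal M_0$ one specialization of a higher-order variable can rearrange formulae of any depth, and these arguments do not apply.

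Yukami [19] proved numerical equations in a bounded number of steps by comparing a long term with a shifted copy of itself. Similar devices underlie the undecidability of second-order unification in the work of Goldfarb [8] and of Levy and Veanes [12]. The term $W$ of Lemma 7 belongs to this family. Where Yukami cancels in arithmetic, we use Curry's paradox, which needs no axioms and is intuitionistic. Abel and Coquand [1] use impredicativity and propositional extensionality to type a self-application, for the different purpose of refuting normalization.

Burel [2] studies the steps saved by deduction modulo a rewrite system. He observes that an unrestricted rewrite system could hide an entire proof system, and so requires conversion to be feasible. Here no rewrite rules are chosen at all. Conversion is that of the simply typed λ-calculus, which is decidable though not feasible. When whole proof terms are measured there is no computable bound; for Martin-Löf's type theory see [20].

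Several ingredients are standard. Definable retractions between simple types are studied by de'Liguoro, Piperno and Statman [5]. The operation $\hat a$ is Paulson's lifting [15, Section 6.1], applied to all eigenvariables together. Saving a logarithm by preparing all short blocks in advance follows Lupanov [13].

The proof of Theorem 1 needs types of unbounded arity, and predicates of higher than second order. It does not settle whether second-order natural deduction has a computable bound on its number of steps.
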